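\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dn}{\mathcal D_n}

\title{One Exponential Moment Suffices for\\ Locally Sparse Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unsupervised safety detector for a large language model is learned from
safe examples in a high-dimensional feature space. Chen, Kur, Shevchenko and
Krause showed that, for their detector \textsc{FreqMask-KM}, the sampling
error is governed by local sparsity. Their proof controls cluster sizes,
cluster means and feature frequencies with three different concentration
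inequalities. We give a shorter, self-contained proof based on one elementary
lemma. The lemma bounds an average over a random number of points, so the
cluster sizes never have to be estimated, and it also covers the feature
frequencies. We obtain the full theorem, with the variance term removed from
the bound and with one of the two sample-size conditions dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to detect unsafe inputs to a language model is to describe what safe
activations look like and to flag everything else. The detector
\textsc{FreqMask-KM} of \citet{chen2026local} does this in the feature space
of a sparse autoencoder (SAE). It clusters the safe data, keeps the features
that fire most often, and scores an input by its distance to the assigned
center on those features. Their Theorem~1 bounds how often the fitted detector
disagrees with its population counterpart. Apart from two explicit clustering
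errors, the bound depends on the number of retained features that vary within
a cluster. The SAE dimension enters the required sample size through a
logarithm.

The main obstacle is that a cluster mean is a ratio, with a random vector in
the numerator and a random count in the denominator. The original proof treats
the two separately. It bounds the count from below by Chernoff's inequality,
conditions on which observations lie in the cluster, estimates the expected
error by a second moment, concentrates around that expectation by McDiarmid's
inequality, and removes the conditioning. A further lemma recovers the mask by
Hoeffding's inequality.

We keep numerator and denominator together. If $T$ is the centered, rescaled
sum over a cluster and $N$ is the size of the cluster, the event to be
excluded is $\|T\|_2\ge tN$. On this event
\[
 e^{-t^2N}\cosh(t\|T\|_2)\ge\tfrac12,
\]
whereas the expectation of the left side shrinks by a fixed factor with each
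new observation. This leads to two contributions.

\textbf{A simpler proof.} In Appendix~\ref{app:proofs}, one lemma replaces the
three of the original argument. It is proved in a few lines from convexity and
Markov's inequality. No other concentration result, and no result of
\citet{chen2026local}, is used.

\textbf{A simpler statement.} In Section~\ref{sec:theory}, we state the bound
that this proof gives. It has one parameter and one hypothesis fewer than the
original theorem, and it implies that theorem with all of its constants.

\section{Background: Frequency Masks and Centroid Scores}
\label{sec:background}

The setting and notation are those of \citet{chen2026local}. The SAE is fixed,
and the feature vector $Z\in\R_+^{d_2}$ of a safe input has law $P_0$, with
$\E\|Z\|_2^2<\infty$. The training sample is
$\Dn=(Z_1,\dots,Z_n)\sim P_0^n$. We also fix a number of clusters $K$, a mask
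size $1\le k<d_2$, and a false-positive level $q\in(0,1)$.

\paragraph{Population detector.}
Let $\mu_1^\star,\dots,\mu_K^\star$ minimize the $K$-means objective
$\E\min_c\|Z-\mu_c\|_2^2$, and let $c^\star(z)$ be the smallest index of a
center nearest to $z$. The cluster masses $\pi_c=P_0(c^\star(Z)=c)$ are
assumed to satisfy $\pi_{\min}=\min_c\pi_c>0$. As usual for $K$-means,
\begin{equation}
\label{eq:center}
 \mu_c^\star=\E[Z\mid c^\star(Z)=c],
\end{equation}
since moving $\mu_c^\star$ to this conditional mean lowers the objective by at
least $\pi_c$ times the squared distance moved.

Let $p_j=P_0(Z_j>0)$ be the firing frequency of the $j$th coordinate of $Z$.
The set $S^\star$ consists of the $k$ most frequent features, and $M^\star$ is
the coordinate projection onto $S^\star$. The score and the detector are
\[
 s^\star(z)=\|M^\star(z-\mu^\star_{c^\star(z)})\|_1,
 \qquad f_q^\star(z)=\one\{s^\star(z)>\tau_q\},
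\]
where $\tau_q=\inf\{u:P_0(s^\star(Z)\le u)\ge1-q\}$.

\paragraph{Fitted detector.}
Let $\widehat p_j$ be the firing frequency of feature $j$ in $\Dn$, and let
$\widehat M$ project onto the $k$ features with the largest $\widehat p_j$.
The fitted centers $\widehat\mu_c$ and the fitted assignment $\widehat c_n$
may depend on $\Dn$ in any measurable way. This covers the output of
$K$-means under any measurable matching of its labels to the population
labels. Set
\[
 \widehat s_n(z)=\|\widehat M(z-\widehat\mu_{\widehat c_n(z)})\|_1,
 \qquad \widehat f_{n,q}(z)=\one\{\widehat s_n(z)>\tau_q\}.
\]

\paragraph{Clustering errors.}
Let $N_c$ count the training points with $c^\star(Z_i)=c$, and let
$\overline\mu_c$ be their average (zero if there are none). The cost of
learning the partition is recorded by
\[
 \rho_n=\max_c\|M^\star(\widehat\mu_c-\overline\mu_c)\|_1,
 \qquad
 \eta_{0,n}=P_0(\widehat c_n(Z)\ne c^\star(Z)\mid\Dn),
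\]
where $Z$ is a test point independent of $\Dn$.

\section{Theory: Generalization without Counting Cluster Members}
\label{sec:theory}

\paragraph{Local sparsity.}
Let $J_c$ be the set of features in $S^\star$ whose variance given
$c^\star(Z)=c$ is positive, and let $s_{\max}=\max_c|J_c|$.

\begin{assumption}
\label{ass:bounded}
For some $B<\infty$, $\|M^\star(Z-\mu^\star_{c^\star(Z)})\|_2\le B$ almost
surely.
\end{assumption}

\begin{assumption}
\label{ass:margin}
The gap $\gamma=p_{(k)}-p_{(k+1)}$ between the $k$th and $(k+1)$st largest
frequencies is positive, and there is $L_0<\infty$ with
\begin{equation}
\label{eq:margin}
 P_0(|s^\star(Z)-\tau_q|\le u)\le L_0u\qquad\text{for all }u\ge0.
\end{equation}
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:margin}, let
$\delta\in(0,1)$ and $n\ge8\gamma^{-2}\log(4d_2/\delta)$, and put
\[
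 \varepsilon_n=\rho_n+2B\sqrt{\frac{s_{\max}\log(4K/\delta)}{n\pi_{\min}}}.
\]
With probability at least $1-\delta$ over the training sample,
\begin{equation}
\label{eq:main}
 P_0(\widehat f_{n,q}(Z)\ne f_q^\star(Z)\mid\Dn)
 \le\eta_{0,n}+L_0\varepsilon_n.
\end{equation}
\end{theorem}

\paragraph{Recovering the original theorem.}
Theorem~1 of \citet{chen2026local} assumes in addition that
$n\pi_{\min}\ge8\log(4K/\delta)$ and that
$\E[\|M^\star(Z-\mu_c^\star)\|_2^2\mid c^\star(Z)=c]\le v^2$ for every $c$.
Its conclusion is \eqref{eq:main} with $\varepsilon_n$ replaced by
\[
 \rho_n+\sqrt{\frac{2s_{\max}}{n\pi_{\min}}}
 \left(v+B\sqrt{2\log\frac{4K}{\delta}}\right)
 =\varepsilon_n+v\sqrt{\frac{2s_{\max}}{n\pi_{\min}}}
 \ \ge\ \varepsilon_n.
\]
It is therefore contained in Theorem~\ref{thm:main}.

\paragraph{Proof idea.}
Fix a cluster of mass $\pi$ and follow $e^{-t^2N}\cosh(t\|T\|_2)$ as the
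observations arrive. A point outside the cluster changes nothing. A point
inside it multiplies the first factor by $e^{-t^2}$ and, on average, the
second by at most $e^{t^2/2}$. Each observation thus multiplies the expectation
by at most $1-\pi+\pi e^{-t^2/2}$, and Markov's inequality controls the cluster
mean. A feature frequency is the special case $\pi=1$. Once the mask and the
means are accurate, a decision can change only if the point is reassigned or
its score is near the threshold. Appendix~\ref{app:proofs} gives the complete
proof.

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What is saved.}
Table~\ref{tab:comparison} compares the probabilistic parts of the two proofs.
The savings do not come from quoting a stronger result: Lemma~\ref{lem:ratio}
is proved in full, while the original argument takes the inequalities of
\citet{mcdiarmid1989} and \citet{hoeffding1963} as given. Empty clusters need
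no separate treatment, because $N=0$ already belongs to the event
$\|T\|_2\ge tN$.

\begin{table}[ht]
\centering
\small
\caption{Probabilistic steps in the two proofs.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
Step & \citet{chen2026local} & This paper\\
\midrule
Lower bound on cluster sizes & Chernoff's inequality & not needed\\
Reduction to a fixed size & conditioning on all memberships & not needed\\
Expected error of a mean & second-moment computation & not needed\\
Deviation of a mean & McDiarmid's inequality & Lemma~\ref{lem:ratio}\\
Deviation of a frequency & Hoeffding's inequality & Lemma~\ref{lem:ratio}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is unchanged.}
One may always take $v\le B$, so deleting the $v$ term improves a constant and
leaves the rate as it was. The condition on $n\pi_{\min}$ can be dropped
because the argument covers the whole range in which \eqref{eq:main} is
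nontrivial. Like the original result, Theorem~\ref{thm:main} uses a fixed SAE
and the population threshold, and it gives no bound on $\rho_n$ or
$\eta_{0,n}$.

\begin{thebibliography}{9}

\bibitem[Bercu and Touati(2008)]{bercu2008}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem[Chen and Lyu(2026)]{chenlyu2026}
L.~Chen and Z.~Lyu.
Learning robust allocations from incomplete payoff matrices.
arXiv:2612.25824, 2026.

\bibitem[Chen et~al.(2026)]{chen2026local}
X.~Chen, G.~Kur, A.~Shevchenko, and A.~Krause.
Local sparsity enables unsupervised LLM safety detection.
arXiv:2609.20129, 2026.

\bibitem[de~la Pe\~na(1999)]{delapena1999}
V.~H. de~la Pe\~na.
A general class of exponential inequalities for martingales and ratios.
\emph{Annals of Probability}, 27(1):537--564, 1999.

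\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ju\v{s}kevi\v{c}ius and \v{S}ileikis(2026)]{juskevicius2026}
T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis.
Concentration inequalities for vector-valued martingales.
arXiv:2610.31449, 2026.

\bibitem[Kallenberg and Sztencel(1991)]{kallenberg1991}
O.~Kallenberg and R.~Sztencel.
Some dimension-free features of vector-valued martingales.
\emph{Probability Theory and Related Fields}, 88:215--247, 1991.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188.
Cambridge University Press, 1989.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
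\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\subsection{Locally Sparse Anomaly Detection}

The detector, the assumptions and the form of the bound are due to
\citet{chen2026local}, whose proof is the only earlier one we know. We keep
their deterministic steps: the identity \eqref{eq:center}, the passage from
$\ell_2$ to $\ell_1$ on $J_c$, the use of the frequency gap, and the comparison
of scores near the threshold. Our contribution is to replace the probabilistic
arguments of their Lemmas~1--3 by a single one, and to observe that the margin
condition makes their hypothesis on $n\pi_{\min}$ unnecessary.

\subsection{Dimension-Free Concentration and Random Denominators}

The ideas behind Lemma~\ref{lem:ratio} are known, and we do not claim it as a
new inequality. Dimension-free tail bounds for vector martingales were
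developed by \citet{kallenberg1991} and \citet{pinelis1994}, and we take the
hyperbolic cosine of the norm from the latter. The case $\pi=1$ of the lemma is
contained in \citet[Theorem~3.5]{pinelis1994}, and the general case could be
deduced from it by conditioning on the sample memberships and averaging.

Bounding a convex function by its chord is the method of
\citet{hoeffding1963}. \citet{juskevicius2026} use an affine majorant in the
same way to compare a bounded vector step with a one-dimensional step, as in
\eqref{eq:chord} below. The convexity of $w\mapsto\cosh\sqrt w$ is also used,
after symmetrization, by \citet[Lemma~C.1]{chenlyu2026}. Moving a random
denominator into the exponent is standard for self-normalized martingales; see
\citet{delapena1999} and \citet[Theorem~4.2 and Corollary~5.3]{bercu2008}.

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{An average over a random number of points}

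\begin{lemma}
\label{lem:ratio}
Let $(A,Y)$ be a random element of $\{0,1\}\times\R^d$ with $\E A=\pi>0$,
$\E Y=0$, and $\|Y\|_2\le A$ almost surely. Let $(N,T)$ be the sum of $n$
independent copies of $(A,Y)$. For every $t>0$,
\[
 \Pr(\|T\|_2\ge tN)\le2\theta^n,
 \qquad\text{where }\theta=1-\pi+\pi e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $x\in\R^d$ and put $r=\|x\|_2$. Since $Y=0$ when $A=0$, the vector $Y$ is
still centered given $A=1$. Given $A=1$, therefore, the variable
\[
 W=r^2+2\langle x,Y\rangle+1\ \ge\ \|x+Y\|_2^2
\]
lies in $[(r-1)^2,(r+1)^2]$ and has the midpoint of this interval as its mean.
The function $w\mapsto\cosh(t\sqrt w)=\sum_{m\ge0}t^{2m}w^m/(2m)!$ is
increasing and convex on $[0,\infty)$. Bounding it by its chord on the interval
gives
\begin{equation}
\label{eq:chord}
 \E[\cosh(t\|x+Y\|_2)\mid A=1]
 \le\frac{\cosh(tr-t)+\cosh(tr+t)}2=\cosh(t)\cosh(tr).
\end{equation}
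Using $\cosh t\le e^{t^2/2}$ and adding the case $A=0$, we get
\[
 \E\bigl[e^{-t^2A}\cosh(t\|x+Y\|_2)\bigr]\le\theta\cosh(t\|x\|_2).
\]
Apply this to the $n$ copies from last to first, with $x$ the sum of the
preceding vectors. The result is $\E[e^{-t^2N}\cosh(t\|T\|_2)]\le\theta^n$.
The integrand is at least $1/2$ when $\|T\|_2\ge tN$, so Markov's inequality
finishes the proof.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varepsilon_n=\rho_n+Rt$, where
\[
 R=B\sqrt{s_{\max}},\qquad t=2\sqrt{\frac{\log(4K/\delta)}{n\pi_{\min}}}.
\]
By \eqref{eq:center}, the residual $M^\star(Z-\mu_c^\star)$ is almost surely
supported on $J_c$ when $c^\star(Z)=c$. On vectors supported on $J_c$,
Cauchy--Schwarz gives $\|\cdot\|_1\le\sqrt{s_{\max}}\,\|\cdot\|_2$. Thus
$s^\star(Z)\in[0,R]$ almost surely, and so $\tau_q\in[0,R]$. Taking $u=R$ in
\eqref{eq:margin} shows that $L_0R\ge1$. In particular $B>0$, and
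\eqref{eq:main} is trivial if $t\ge1$. Assume $t<1$.

\emph{Means.} For $c\in[K]$, apply Lemma~\ref{lem:ratio} to
$A=\one\{c^\star(Z)=c\}$ and $Y=AM^\star(Z-\mu_c^\star)/B$. Its hypotheses hold
by \eqref{eq:center} and Assumption~\ref{ass:bounded}. Since $e^{-a}\le1-a/2$
on $[0,1]$,
\[
 2\theta^n\le2(1-\pi_ct^2/4)^n\le2e^{-n\pi_{\min}t^2/4}=\frac{\delta}{2K}.
\]
Outside an event of at most this probability, $\|T\|_2<tN_c$. Then $N_c>0$,
and $M^\star(\overline\mu_c-\mu_c^\star)=BT/N_c$ is almost surely supported on
$J_c$, so
\begin{equation}
\label{eq:means}
 \|M^\star(\overline\mu_c-\mu_c^\star)\|_1\le Rt.
\end{equation}

\emph{Mask.} For $j\in[d_2]$, apply the lemma to $A=1$ and
$Y=\one\{Z_j>0\}-p_j$, with $\gamma/2$ in place of $t$. Outside an event of
probability at most $2e^{-n\gamma^2/8}\le\delta/(2d_2)$,
\begin{equation}
\label{eq:frequencies}
 |\widehat p_j-p_j|<\gamma/2.
\end{equation}

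\emph{Decisions.} By a union bound, \eqref{eq:means} and
\eqref{eq:frequencies} hold for all $c$ and $j$ with probability at least
$1-\delta$. Fix such a sample. By \eqref{eq:frequencies}, each feature in
$S^\star$ has a strictly larger empirical frequency than each feature outside
it, so $\widehat M=M^\star$. If $\widehat c_n(z)=c^\star(z)=c$, the triangle
inequality and \eqref{eq:means} give
\[
 |\widehat s_n(z)-s^\star(z)|
 \le\|M^\star(\widehat\mu_c-\mu_c^\star)\|_1
 \le\rho_n+Rt=\varepsilon_n.
\]
Hence the detectors can disagree at $z$ only if
$\widehat c_n(z)\ne c^\star(z)$ or $|s^\star(z)-\tau_q|\le\varepsilon_n$. Under
$P_0$, the first event has probability $\eta_{0,n}$, and the second has
probability at most $L_0\varepsilon_n$ by \eqref{eq:margin}. Adding the two
gives \eqref{eq:main}.
\end{proof}

\end{document}
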